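\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\pr}{\operatorname{pr}}
\begin{document}
\title[Optimal Drift Estimation from Trajectories of a Rough Flow]{Optimal Drift Estimation from Several Trajectories of a Rough Fractional Flow: Lie Brackets and Integer Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of a drift parameter from $p$ solutions of a stochastic differential equation which are driven by the same multiplicative fractional noise, with Hurst parameter $H\in(1/4,1)$. The solutions are recorded at $n$ times in a fixed interval, and the experiment is repeated $N$ times, with $N$ at most polynomial in $n$. Consider a scalar equation with generic bounded analytic coefficients, observed until it leaves a bounded window of regular configurations. For $p\geqslant2$, we prove that the minimax error is of order $N^{-1/2}n^{1/2-w_p}$, where $w_p$ is obtained by counting integer partitions and $w_p\sim\frac{3H}{2\pi^2}(\log p)^2$. This follows from a theorem on degenerate rough equations in any dimension. Under constant-rank conditions, if the drift direction is first reached by Lie brackets of weight $w>H$, then the minimax error is of order $N^{-1/2}n^{1/2-w}$. The brackets may have any length, and the estimator is computable from the discrete data.
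\end{abstract}
\maketitle

\section{Introduction}

Let $B$ be an $m$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H\in(1/4,1)$, and let $X(x)$ solve
\begin{equation}\label{flow}
X_t(x)=x+\theta_0\int_0^tb(X_s(x))ds+\sum_{i=1}^m\int_0^t\sigma_i(X_s(x))dB^i_s,\quad t\in[0,T],\ x\in\R^d.
\end{equation}
The equation is understood in the sense of geometric rough paths, hence of Stratonovich when $H=1/2$. The horizon $T$ is fixed. The index $H$ and the vector fields $b,\sigma_i\in C_b^\infty$ are known, and the real number $\theta_0$ is to be estimated.

For $d=m=1$ and $H>1/3$, Amorino, Coutin and Marie \cite{ACM} estimate $\theta_0$ at the rate $N^{-1/2}$ from $N$ independent continuous paths, under sign conditions and a smallness condition on $T$. Other works on repeated or interacting fractional paths include \cite{PL,CM,Mar,APS}, and \cite{ABP} is a survey. The method of \cite{ACM} uses a formula for the Malliavin derivative which is specific to the line. For higher dimensions, its concluding section suggests, after \cite{CM}, that each copy should consist of $d+1$ solutions driven by the \emph{same} noise. The additional solutions would serve to approximate the Jacobian of the flow.

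We ask how much information this design contains. Each copy is now the $p$-point motion $(X(x^1),\dots,X(x^p))$, recorded at the times $kT/n$. For one scalar path with $\inf|\sigma|>0$, refining the grid cannot give consistency, because the laws of the continuous path are equivalent by Girsanov's theorem. With several trajectories, $N=1$ can be enough, and the number of trajectories determines the \emph{exponent} of the rate.

Take the scalar equation with generic analytic coefficients, and stop the observation when the $p$-point motion leaves a bounded window of regular configurations. We prove that, for $p\geqslant2$ and $N$ at most polynomial in $n$,
\begin{equation}\label{headline}
\inf_{\widehat\theta}\sup_{\theta_0}\E|\widehat\theta-\theta_0|^2\asymp\frac1{Nn^{2w_p-1}}.
\end{equation}
To obtain $w_p$, list $H$ once, and list $k+lH$ ($k,l\geqslant1$) once for each partition of $k+l-1$ fitting in a $k\times l$ rectangle. Then $w_p$ is the $p$-th smallest entry, and
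\[
w_p\sim\frac{3H}{2\pi^2}(\log p)^2\quad\text{as }p\to\infty.
\]
For the $d+1$ trajectories suggested in \cite{ACM}, with $m=d\geqslant3$, generic coefficients and a small window, (\ref{headline}) holds with $3H$ in place of $w_p$.

The $p$-point motion solves a highly degenerate equation, so these results require a theory of drift estimation for Lie brackets of arbitrary length. Give the weight $1$ to the drift and the weight $H$ to each noise field. Theorems \ref{upper} and \ref{lower} show, under constant-rank conditions, that the minimax risk is of order $N^{-1}n^{1-2w}$ when the brackets first reach the direction $b$ at a weight $w>H$.

The closest statistical results that we know of concern hypoelliptic Brownian diffusions in which the noise reaches the other coordinates through one \cite{DS,GY} or two \cite{IBG} integrations in time. The rescaled increments are then approximately Gaussian, and Gaussian contrasts can be used. Here they are, in general, polynomials of high degree in the iterated integrals of the noise. The process is not Markov, and no tractable likelihood is available. To our knowledge, (\ref{headline}) is new even for $H=1/2$. Bailleul and Diehl \cite{BD} characterized when finitely many trajectories of a known flow determine the first two levels of the driving rough path; they do not study minimax rates. For $w=2H$, our exponent agrees with that of the trapezoidal approximation of the L\'evy area in \cite{NTU}.

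The proofs adapt several known ideas. The upper bound uses privileged coordinates \cite{Bel} and the treatment of weighted sums by discrete rough paths in \cite{LT}. The lower bound uses Malliavin weights, as in \cite{Gob}, and the Kusuoka--Stroock lifting of Lie brackets, which was carried over to fBm in \cite{BOZ}. The partitions come from the dimension formula of Kirillov--Kontsevich \cite{KK} and Molev \cite{Mol}.

Two further ingredients make the bounds match. For the upper bound, an observable polynomial removes the long memory from every Wiener chaos at once. For the lower bound, a change of $\theta_0$ is cancelled on each sampling interval by finitely many smooth perturbations of the noise, whose net increment is very small.

Section \ref{prelim} states the probabilistic tools. Section \ref{estimation} gives the estimator and the two bounds, which Section \ref{flows} applies to flows. Section \ref{conclusion} discusses limitations. The proofs are in Section \ref{proofs}, and the notation is recalled in the appendix.

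\section{Probabilistic preliminaries}\label{prelim}

In Sections \ref{prelim} and \ref{estimation}, we work with the more general equation
\begin{equation}\label{general}
dX_t=(b_0+\theta b)(X_t)dt+\sum_{i=1}^m\sigma_i(X_t)dB^i_t,\quad X_0=x_0\in\R^D.
\end{equation}
Here $b_0,b,\sigma_i\in C_b^\infty$, and $\theta$ belongs to a compact interval $\Theta$ of positive length. An open set $U\ni x_0$, called the window, is fixed; $U=\R^D$ is allowed. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $N$ or $\theta$. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$.

Set $V_0=b_0+\theta b$ and $V_i=\sigma_i$. The letter $0$ has weight $1$, the letters $1,\dots,m$ have weight $H$, and the weight $|I|$ of a word $I=(i_1,\dots,i_k)$ is the sum of the weights of its letters. The word is \emph{admissible} if $i_k\neq0$. Define
\[
V_{[I]}=[V_{i_1},[V_{i_2},\dots,V_{i_k}]\dots],\qquad
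F_r(\theta,x)=\operatorname{span}\{V_{[I]}(x):I\text{ admissible},\ |I|\leqslant r\}.
\]
By the Jacobi identity, every bracket of length at least two is a linear combination of admissible brackets of the same weight. Throughout, $w>H$ is the weight of some admissible word. In particular $w\geqslant2H>1/2$.

\begin{assumption}\label{notbefore}
The vectors $\sigma_i(x_0)$ are linearly independent. For every $r<w$, the dimension of $F_r$ is constant near $\Theta\times\{x_0\}$ in $\Theta\times\R^D$, and $b(x_0)\notin F_r(\theta,x_0)$ for all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{reached}
There exist $L,\delta>0$ such that the following relations hold on $\Theta\times U^\delta$, where $U^\delta$ is the $\delta$-neighborhood of $U$, with coefficients in $C_b^\infty(\Theta\times\R^D)$.
\begin{enumerate}
\item Every admissible bracket is a linear combination of those of weight at most $L$.
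\item The field $b$ is a linear combination of the admissible brackets of weight at most $w$.
\end{enumerate}
\end{assumption}

The first assumption is used for the upper bound, and the second for the lower bound. Assumption \ref{reached} holds if $U$ is bounded and, near $\Theta\times\overline U$, the spaces $F_w$ and $F_L=\bigcup_rF_r$ have constant dimensions and $b\in F_w$. Indeed, the pseudo-inverse of a smooth matrix of constant rank is smooth.

\medskip
\noindent{\bf One step of the equation.} Let $\Delta=T/n$, $t_k=k\Delta$ and $\lambda=(\log n)^2$. Fix $\alpha\in(1/4,H)$ with $1/\alpha\notin\mathbb N$. Let $\omega$ be a geometric $\alpha$-H\"older rough path on $[0,1]$, completed by $\omega^0(s)=s$. We write $\|\omega\|$ for one plus its homogeneous norm, and $\omega^I$ for its iterated integrals over $[0,1]$. Their linear span $\mathcal P$ is an algebra, by the shuffle relations. Translation by a smooth path $g$ is written $\omega+g$, and $\partial_g$ is the corresponding derivative. Put $\Phi(\theta,x,\omega)=Y_1$, where
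\begin{equation}\label{step}
dY_s=\sum_{i=0}^m\Delta^{|i|}V_i(Y_s)d\omega^i(s),\quad Y_0=x.
\end{equation}
Then $X_{t_{k+1}}=\Phi(\theta,X_{t_k},\omega_k)$, where $\omega_k$ is the lift of $\Delta^{-H}(B_{t_k+\Delta\,\cdot}-B_{t_k})$.

We use three standard facts. See \cite{CQ} and \cite[Chapters 9--11 and 15]{FV} for the first two, and \cite{CLL,FR} for the third.
\begin{itemize}
\item[(F1)] Each $\omega_k$ has the law of the lifted fBm on $[0,1]$. Its norm has Gaussian tails, and each iterated integral lies in a finite sum of Wiener chaoses. The lift commutes with smooth translations, and $\|\omega+g\|\lesssim\|\omega\|+\|g\|_{C^1}$.
\item[(F2)] Solutions are smooth in the initial condition, in parameters of the vector fields and along smooth translations. Their derivatives solve the variational equations and are bounded over bounded sets of drivers. If $\Delta^H\|\omega\|\leqslant1$ and $f\in C_b^\infty$, then
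\[
f(Y_1)=\sum_{k\leqslant l}\ \sum_{I=(i_1,\dots,i_k)}\Delta^{|I|}V_{i_1}\cdots V_{i_k}f(x)\,\omega^I+O((\Delta^H\|\omega\|)^{l+1}).
\]
Applied to the variational system, this estimate also controls the first derivatives of the remainder in $(\theta,x)$.
\item[(F3)] The Jacobian $\mathbf J$ of (\ref{general}) and its inverse have uniform norms with moments of all orders, uniformly in $\theta$. Hence so does $\partial_\theta X_t=\mathbf J_t\int_0^t\mathbf J_s^{-1}b(X_s)ds$.
\end{itemize}

Write $Z_{s,t}=Z_t-Z_s$. A pair of processes $(Z,Z')$ with values in $\R\times\R^m$ is \emph{controlled} if, for every $q$,
\[
\|Z_t\|_q+\|Z_t'\|_q\lesssim1,\quad
\|Z'_{s,t}\|_q\lesssim|t-s|^H,\quad
\|Z_{s,t}-Z'_s\cdot B_{s,t}\|_q\lesssim|t-s|^{(2H)\wedge1}.
\]
For $f\in C_b^\infty$, the pair $(f(X),(\sigma_if(X))_i)$ and its $\theta$-derivative are controlled. To see this, apply (F2) to the step $[s,t]$ when its smallness condition holds. The complementary event has probability $O(|t-s|^q)$ for all $q$, and (F3) suffices there.

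\medskip
\noindent{\bf Weighted sums.} For $P\in\mathcal P$, the map $v\mapsto\E P(\omega_0+v\,{\rm id})$ is a polynomial on $\R^m$, where ${\rm id}(s)=s$. Gaussian convolution is a bijection on polynomials. So there is a unique polynomial $\pi_P$ such that
\begin{equation}\label{circ}
P^\circ(\omega):=P(\omega)-\pi_P(\omega(1))\quad\text{satisfies}\quad\E P^\circ(\omega_0+v\,{\rm id})=0,\quad\forall v\in\R^m.
\end{equation}

\begin{proposition}\label{sums}
For $P\in\mathcal P$, let $c(P)=0$ if $H>1/2$, and $c(P)=\sum_{j\geqslant1}\E[\omega_0(1)P^\circ(\omega_j)]$ otherwise. This series converges and does not depend on $n$. For every controlled pair and every $q$,
\[
\Big\|\max_{l\leqslant n}\Big|\sum_{k<l}\big(Z_{t_k}P^\circ(\omega_k)-\Delta^Hc(P)\cdot Z'_{t_k}\big)\Big|\Big\|_q\lesssim\sqrt n.
\]
\end{proposition}

The term involving $c(P)$ plays the role of the Skorokhod correction in \cite{ACM}, but it involves no Jacobian. For $f\in C_b^\infty(\Theta\times\R^D)$, we call
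\[
\mathsf B[f,P](\theta,x,\omega)=f(\theta,x)P^\circ(\omega)-\Delta^H\sum_{i=1}^mc_i(P)\,\sigma_if(\theta,x)
\]
a \emph{balanced term}. The next result provides a function of two consecutive observations whose noise consists of such terms.

\begin{proposition}\label{residual}
Under Assumption \ref{notbefore}, there exist a nonnegative $\rho\in C_c^\infty$, equal to $1$ near $x_0$, and smooth functions $R_n(\theta,x,y)$ with the following properties. They and their first derivatives are bounded by a polynomial in $n$ and $|y-x|$. Uniformly in $x$ and $\|\omega\|\leqslant\lambda$,
\begin{align}
R_n(\theta,x,\Phi(\theta,x,\omega))&=\sum_j\Delta^{\gamma_j}\mathsf B[f_j,P_j](\theta,x,\omega)+O(\Delta^{w+1}),\label{noise}\\
R_n(\theta,x,\Phi(\theta_0,x,\omega))&=R_n(\theta,x,\Phi(\theta,x,\omega))+(\theta_0-\theta)\Delta\big(\rho(x)+O(\Delta^{H/2})\big).\label{signal}
\end{align}
The family $(\gamma_j,f_j,P_j)$ is finite and independent of $n$, with $\gamma_j\geqslant w$. The first derivatives in $(\theta,x)$ of the remainder in (\ref{noise}) are also $O(\Delta^{w+1})$.
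\end{proposition}

Finally, the lower bound requires a perturbation of the noise that reproduces exactly the effect of $\theta$ on one step.

\begin{proposition}\label{lift}
Under Assumption \ref{reached}, there exists $\kappa\in(0,1]$ such that, for every $q\geqslant1$, one can find the following objects, independent of $n$:
\begin{itemize}
\item finitely many linearly independent paths $g_a:[0,1]\to\R^m$, with $g_a(0)=0$ and $\dot g_a\in C_c^\infty((0,1))$;
\item a continuous functional $G\geqslant0$, polynomial along the $g_a$, with $|\partial_{g_a}G|\lesssim\|\omega\|^C$ and $\E[G(\omega_0)^{-q}]<\infty$.
\end{itemize}
For $n$ large, on $\{\|\omega\|<\lambda,\ G(\omega)>\Delta^\kappa\}$, there are functions $u_a(\theta,x,\omega)$, smooth in $(\theta,x)$ and along the $g_a$, such that
\begin{gather}
\partial_\theta\Phi=\sum_au_a\,\partial_{g_a}\Phi\quad\text{when }x\in U^{\delta/2},\label{exact}\\
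|u|+\max_a|\partial_{g_a}u|\lesssim\Delta^{1-w}\,\Xi(\omega),\quad\text{where }\Xi=\|\omega\|^C(1+1/G),\label{size}\\
\Big|\sum_au_ag_a(1)\Big|\lesssim\Delta^{1-H}.\label{increment}
\end{gather}
\end{proposition}

\section{The estimator of the drift parameter and its optimality}\label{estimation}

Let $X^1,\dots,X^N$ be independent copies of $X$ with parameter $\theta_0$, and let $\tau^j=n\wedge\min\{k:X^j_{t_k}\notin U\}$. The data are
\begin{equation}\label{data}
X^j_{t_k},\quad0\leqslant k\leqslant\tau^j,\quad1\leqslant j\leqslant N.
\end{equation}

\subsection{The risk bound}

Choose $r_0>0$ such that the ball $\mathbb B(x_0,3r_0)$ lies in $U\cap\{\rho=1\}$. Let $\psi$ be smooth, with values in $[0,1]$, equal to $0$ on $\mathbb B(x_0,r_0)$ and to $1$ outside $\mathbb B(x_0,2r_0)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. With $\varepsilon=(4H-1)/8$, define
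\[
W_k=\chi\Big(n^\varepsilon\Delta\sum_{l\leqslant k}\psi(X_{t_l})\Big),\qquad
S(\theta)=\sum_{k<n}W_kR_n(\theta,X_{t_k},X_{t_{k+1}}),
\]
and let $\mathfrak m_n(\theta)=\E_\theta S(\theta)$. This deterministic function is specified by the model. The estimator $\overline\theta$ is the smallest minimizer over $\Theta$ of
\[
\theta\longmapsto\Big|\frac1N\sum_{j=1}^N\sum_{k<\tau^j}W^j_kR_n(\theta,X^j_{t_k},X^j_{t_{k+1}})-\mathfrak m_n(\theta)\Big|.
\]
It depends only on the data (\ref{data}).

\begin{theorem}\label{upper}
Under Assumption \ref{notbefore}, for every $K>0$ there exist $\mathfrak c_1,n_0$ such that, for $n\geqslant n_0$ and $1\leqslant N\leqslant n^K$,
\[
\sup_{\theta_0\in\Theta}\E_{\theta_0}|\overline\theta-\theta_0|^2\leqslant\frac{\mathfrak c_1}{Nn^{2w-1}}.
\]
\end{theorem}

\begin{remark}
No sign condition and no restriction on $T$ are needed. The proof shows that $|\mathfrak m_n|\lesssim n^{1/2-w}$. For bounded $N$, the same rate is therefore obtained with $\mathfrak m_n$ replaced by $0$.
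\end{remark}

\subsection{The lower bound}

\begin{theorem}\label{lower}
Under Assumption \ref{reached}, for every $K>0$ there exist $\mathfrak c_2>0$ and $n_0$ such that, for $n\geqslant n_0$ and $1\leqslant N\leqslant n^K$,
\[
\inf_{\widehat\theta}\sup_{\theta_0\in\Theta}\E_{\theta_0}|\widehat\theta-\theta_0|^2\geqslant\frac{\mathfrak c_2}{Nn^{2w-1}},
\]
where the infimum is taken over all measurable functions of the data (\ref{data}).
\end{theorem}

When both bounds hold, we say that \emph{the experiment has exponent $w$}.

\section{Trajectories driven by the same noise}\label{flows}

We return to (\ref{flow}), with $b\neq0$ and $\Theta\subset(0,\infty)$. For a vector field $V$ on $\R^d$, let $V^{(p)}(x^1,\dots,x^p)=(V(x^1),\dots,V(x^p))$. The $p$-point motion solves (\ref{general}) with $D=dp$, $b_0=0$ and the fields $b^{(p)},\sigma_i^{(p)}$. Let $\mathfrak L_r$ be the real vector space spanned by the admissible brackets of $b,\sigma_1,\dots,\sigma_m$ of weight at most $r$. Since $V\mapsto V^{(p)}$ preserves brackets,
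\[
F_r(x)=\{V^{(p)}(x):V\in\mathfrak L_r\},
\]
and this space does not depend on $\theta$.

A configuration $x\in(\R^d)^p$ is \emph{regular} if, for every $r$, the dimensions of $F_r$ and of $F_r+\R b^{(p)}$ are both maximal at $x$. Let $\Omega_p$ be the set of regular configurations. Let $w_p$ be the first $r$ at which these two maximal dimensions coincide, with $w_p=\infty$ if they never do.

\begin{theorem}\label{anyd}
Assume that $b,\sigma_1,\dots,\sigma_m\in C_b^\infty$ are real analytic, that the fields $\sigma_i$ are linearly independent over $\R$, and that $p\geqslant m$. Then $\Omega_p$ is open and has full measure. Moreover:
\begin{enumerate}
\item If $H<w_p<\infty$, $U$ is bounded and $\overline U\subset\Omega_p$, then the experiment has exponent $w_p$.
\item If $b\in\mathfrak L_r$ for some $r$, then $w_p\leqslant r$ for every $p$. Otherwise, there exists $c>0$ such that $w_p\geqslant c(\log p)^{1+1/d}$ for all large $p$.
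\end{enumerate}
\end{theorem}

For $d=m=1$, we call $(b,\sigma)$ \emph{generic} if $\sigma$ does not vanish and the functions $(\sigma\partial_x)^j(b/\sigma)$, $j\geqslant0$, are algebraically independent over $\R$. Let $\mathfrak p(k,l)$ be the number of partitions of $k+l-1$ into at most $k$ parts, each at most $l$.

\begin{theorem}\label{scalar}
Let $d=m=1$, and let $b,\sigma\in C_b^\infty$ be real analytic and generic. For every $p\geqslant2$ and every bounded window with $\overline U\subset\Omega_p$, the experiment has exponent
\[
w_p=\min\Big\{r:\ 1+\sum_{k,l\geqslant1,\ k+lH\leqslant r}\mathfrak p(k,l)\geqslant p\Big\}.
\]
Moreover, $w_p\sim\frac{3H}{2\pi^2}(\log p)^2$ as $p\to\infty$.
\end{theorem}

\begin{example}
The first values are $w_2=1+H$, $w_3=1+2H$ and $w_4=(1+3H)\wedge(2+H)$. For $H=1/2$ and $N=1$, the minimax errors are as follows.
\[
\begin{array}{c|cccccc}
p&2&3&4,5&6,7&8,\dots,11&12,\dots,16\\\hline
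\text{error}&n^{-1}&n^{-3/2}&n^{-2}&n^{-5/2}&n^{-3}&n^{-7/2}
\end{array}
\]
The pair $\sigma=1$, $b(x)=\Gamma(2+\sin x)$ is generic, by H\"older's theorem that the Gamma function satisfies no algebraic differential equation. In contrast, $\sigma=1$ and $b=\sin$ satisfy $[\sigma,[\sigma,b]]=-b$, and $w_p=1+2H$ for all $p\geqslant3$.
\end{example}

The last result concerns the design suggested in \cite{ACM}. It does not require analyticity.

\begin{proposition}\label{design}
Let $m=d\geqslant3$, and fix $p=d+1$ distinct initial points. If the jets of order two of $b,\sigma_1,\dots,\sigma_d$ at these points lie outside a certain proper algebraic set, and if $U$ is a small enough ball, then the experiment has exponent $3H$.
\end{proposition}

\section{Concluding remarks and perspectives}\label{conclusion}

Independent copies divide the risk by $N$, whereas trajectories that share their noise change the power of $n$. Roughly speaking, each new scalar trajectory allows one more iterated integral of the noise to be eliminated. The growth of the Lie algebra determines how many must be eliminated to reach a given accuracy.

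Our results concern rates. They give neither a limit law nor a sharp constant. The positions are assumed to be recorded without error, and the constants depend on $p$ and on the initial configuration. Thus the asymptotic formula for $w_p$ describes the exponent for fixed $p$; it does not cover $p$ growing with $n$.

For flows, the upper bound applies a fortiori to unstopped observations, but the lower bound is proved within a regular window. Visits to singular configurations may carry additional information, which remains to be quantified.

\section{Proofs}\label{proofs}

Propositions \ref{sums} and \ref{residual} lead to Theorem \ref{upper}, and Proposition \ref{lift} leads to Theorem \ref{lower}. The results of Section \ref{flows} then reduce to counting dimensions. For the Gaussian calculus used below, see \cite{Nua}.

\subsection{Proof of Proposition \ref{sums}}

In Steps 1 and 2, self-similarity allows us to take $\Delta=1$.

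\medskip
\noindent{\bf Step 1 (covariances).} For a step function $f$, the variance of $\int f\cdot dB$ is a constant multiple of $\int|\widehat f(y)|^2|y|^{1-2H}dy$. By duality, a path $h$ with $h(0)=0$ and compactly supported derivative has Cameron--Martin norm
\begin{equation}\label{CM}
\|h\|_{\rm CM}^2\lesssim\int_\R\big|\widehat{\dot h}(y)\big|^2|y|^{2H-1}dy
\end{equation}
on any interval $[0,l]$, with a constant independent of $l$.

Let $\mathcal H$ be the Hilbert space of Wiener integrands on $[0,1]$. Extending $\varphi\in C^1([0,1])$ to a compactly supported function, the same duality gives
\begin{equation}\label{pairing}
\Big|\int_0^1f(s)\varphi(s)ds\Big|\lesssim\|f\|_{\mathcal H}\|\varphi\|_{C^1}.
\end{equation}
In particular, $\mu(f)=\int_0^1f$ defines a bounded map from $\mathcal H$ to $\R^m$.

Let $A_j$ be the operator on $\mathcal H$ giving the covariance between Wiener integrals on $[0,1]$ and on $[j,j+1]$. Then $\|A_j\|\leqslant1$. For $j\geqslant2$, with $\alpha_H=H(2H-1)$,
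\[
\langle A_jf,g\rangle=\alpha_H\int_0^1\!\!\int_0^1f(s)\cdot g(t)\,(j+t-s)^{2H-2}dsdt.
\]
Applying (\ref{pairing}) in both variables yields
\begin{equation}\label{rank}
\|A_j-\alpha_Hj^{2H-2}\mu^*\mu\|\lesssim j^{2H-3}.
\end{equation}
Let $P^\circ(\omega_0)=\sum_\nu\mathbf I_\nu(f_\nu)$ be the finite chaos expansion. By the Cameron--Martin formula,
\[
\E P^\circ(\omega_0+v\,{\rm id})=\sum_\nu\langle\mu^{\otimes\nu}f_\nu,v^{\otimes\nu}\rangle.
\]
So (\ref{circ}) means that $f_0=0$ and $\mu^{\otimes\nu}f_\nu=0$ for all $\nu$. By (\ref{rank}),
\begin{equation}\label{summable}
|\langle A_j^{\otimes\nu}f_\nu,f_\nu\rangle|\lesssim(1+j)^{2H-3}.
\end{equation}
This is summable for every $H<1$. Hence $\|\sum_{k<l}P^\circ(\omega_k)\|_2\lesssim\sqrt l$.

\medskip
\noindent{\bf Step 2 (second-order sums for $H\leqslant1/2$).} In this range, $\sum_j\|A_j\|<\infty$; for $H=1/2$, the $A_j$ with $j\geqslant1$ vanish. We claim that
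\begin{equation}\label{second}
\Big\|\sum_{k<l}\big(B^i_kP^\circ(\omega_k)-c_i(P)\big)\Big\|_2\lesssim l^{H+1/2}.
\end{equation}
Write $B_k^i=\mathbf I_1(h_k)$, and let $f_{\nu,k}$ be the shift of $f_\nu$ to $[k,k+1]$. The product formula reads
\[
B_k^i\,\mathbf I_\nu(f_{\nu,k})=\mathbf I_{\nu+1}(h_k\otimes f_{\nu,k})+\nu\,\mathbf I_{\nu-1}(f_{\nu,k}\otimes_1h_k).
\]
Since $|\langle h_k,h_{k'}\rangle|\leqslant l^{2H}$, the sum over $k<l$ of the first terms has variance $O(l^{2H+1})$ by (\ref{summable}).

The contraction $f_{\nu,k}\otimes_1h_k$ is a kernel on $[k,k+1]$, of norm at most $\|f_\nu\|\sum_j\|A_j\|$. For $\nu\geqslant2$, the sum of the second terms is therefore centered, with variance $\lesssim\sum_{k,k'<l}\|A_{|k-k'|}\|\lesssim l$. For $\nu=1$, the second term is the number
\[
\sum_{j=1}^k\E[\omega_0^i(1)P^\circ(\omega_j)]=c_i(P)+O((1+k)^{2H-1}).
\]
These errors add up to $O(l^{2H})$, and $2H\leqslant H+1/2$. This proves (\ref{second}).

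\medskip
\noindent{\bf Step 3 (sewing).} We return to $\Delta=T/n$. For grid points $s<t$, set
\[
\Sigma_{s,t}=\sum_{s\leqslant t_k<t}P^\circ(\omega_k),\qquad
\Sigma'_{s,t}=\sum_{s\leqslant t_k<t}\big(B_{s,t_k}P^\circ(\omega_k)-\Delta^Hc(P)\big).
\]
By stationarity and hypercontractivity, $\|\Sigma_{s,t}\|_q\lesssim\sqrt n|t-s|^{1/2}$. If $H\leqslant1/2$, also $\|\Sigma'_{s,t}\|_q\lesssim\sqrt n|t-s|^{H+1/2}$.

For $H\leqslant1/2$, put $E_{s,t}=Z_s\Sigma_{s,t}+Z_s'\cdot\Sigma'_{s,t}$. Then
\[
E_{s,t}-E_{s,u}-E_{u,t}=-(Z_{s,u}-Z'_s\cdot B_{s,u})\Sigma_{u,t}-Z'_{s,u}\cdot\Sigma'_{u,t},
\]
which is $O(\sqrt n|t-s|^{2H+1/2})$ in $L^q$. For $H>1/2$, put $E_{s,t}=Z_s\Sigma_{s,t}$; the corresponding defect is $O(\sqrt n|t-s|^{H+1/2})$.

In both cases the exponent exceeds $1$, and $E_{t_k,t_{k+1}}$ is the summand in the statement. The discrete sewing lemma in $L^q$, that is, Young's argument of removing grid points one at a time, gives
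\[
\Big\|\sum_{s\leqslant t_k<t}E_{t_k,t_{k+1}}\Big\|_q\lesssim\sqrt n|t-s|^{1/2}.
\]
Kolmogorov's criterion, applied with $q>2$ to the interpolated partial sums, bounds their maximum.\qed

\subsection{Proof of Proposition \ref{residual}}

\noindent{\bf Step 1 (a coordinate of weight $w$).} In the variables $(t,y)\in\R^{1+D}$, let $\widetilde V_0=\partial_t+V_0$ and $\widetilde V_i=\sigma_i$. We construct a smooth compactly supported function $z(\theta,x;t,y)$ such that, at $(t,y)=(0,x)$,
\begin{equation}\label{privileged}
b\cdot\nabla_yz=\rho(x)\quad\text{and}\quad\widetilde V_{i_1}\cdots\widetilde V_{i_k}z=0\ \text{ whenever }|I|<w,
\end{equation}
the empty word included.

Near a point of $\Theta\times\{x_0\}$, choose admissible brackets forming a frame adapted to the spaces $(F_r)_{r<w}$. Add $\widetilde V_0$, with weight $1$, and call the resulting fields $T_1,\dots,T_\ell$. By Assumption \ref{notbefore}, they can be completed into a frame $T_1,\dots,T_{D+1}$ with $T_{\ell+1}=b$. The map
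\[
s\longmapsto e^{s_1T_1}\circ\dots\circ e^{s_{D+1}T_{D+1}}(0,x)
\]
is a local diffeomorphism depending smoothly on $(\theta,x)$. Let $z$ be the coordinate $s_{\ell+1}$. Then $b\cdot\nabla_yz=1$ at $(0,x)$. Moreover, $z$ vanishes on the image of $\{s_{\ell+1}=\dots=s_{D+1}=0\}$. Differentiating in $s_1,\dots,s_\ell$ shows that every ordered monomial $T_\ell^{a_\ell}\cdots T_1^{a_1}$ annihilates $z$ at $(0,x)$.

By the constant-rank condition, each $\widetilde V_i$, and each $[T_j,T_{j'}]$ of weight less than $w$, is a smooth combination of the $T_1,\dots,T_\ell$ of no greater weight. Moving coefficients to the left by Leibniz's rule does not increase weights. Exchanging two adjacent factors creates only shorter products of no greater weight. By induction on the length, every product $\widetilde V_{i_1}\cdots\widetilde V_{i_k}$ of weight less than $w$ is a smooth combination of ordered monomials. It therefore annihilates $z$ at $(0,x)$.

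To obtain (\ref{privileged}), glue these functions by a partition of unity in $\theta$. Then multiply by $\rho(x)$, for a cutoff $\rho$ with small support, and by a cutoff in $(t,y-x)$. We take the support of $\rho$ so small that some $\sigma^+\in C_c^\infty$ satisfies $\sigma^+\sigma={\rm Id}_m$ on it, where $\sigma$ is the matrix with columns $\sigma_i$.

\medskip
\noindent{\bf Step 2 (corrections).} Say that a function of $(n,\theta,x,\omega)$ has an \emph{expansion of order $\gamma$} if, for every $\gamma'$, it equals a finite sum of terms $\Delta^{\gamma_j}f_j(\theta,x)P_j(\omega)$ with $\gamma_j\geqslant\gamma$, up to an error $O(\Delta^{\gamma'})$. The error is measured in $C^1$ with respect to $(\theta,x)$, uniformly over $\|\omega\|\leqslant\lambda$. Such expansions can be multiplied, because $\mathcal P$ is an algebra.

By (F2) and (\ref{privileged}), $z(\theta,x;\Delta,\Phi(\theta,x,\omega))$ has an expansion of order $w$, whose coefficients are supported in $\operatorname{supp}\rho$. Let
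\[
\widehat y=\Delta^{-H}\sigma^+(x)(y-x).
\]
For $y=\Phi(\theta,x,\omega)$ and $x\in\operatorname{supp}\rho$, the difference $\widehat y-\omega(1)$ has an expansion of order $\kappa_0=H\wedge(1-H)$.

For each term $\Delta^\gamma fP$ with $\gamma<w+2$, subtract from $z(\theta,x;\Delta,y)$ the function
\begin{equation}\label{correction}
\Delta^\gamma f(\theta,x)\pi_P(\widehat y)+\Delta^{\gamma+H}\sum_ic_i(P)\,\sigma_if(\theta,x).
\end{equation}
The term is thereby replaced by $\Delta^\gamma\mathsf B[f,P]$, plus an expansion of order $\gamma+\kappa_0$. Repeat the operation on the new expansion. After finitely many rounds, the part that is not balanced has order $w+2$, so it is $O(\Delta^{w+2}\lambda^C)$. This defines $R_n$, and proves (\ref{noise}) and the polynomial bounds.

\medskip
\noindent{\bf Step 3 (sensitivity).} Let $\theta'\in\Theta$ and $y=\Phi(\theta',x,\omega)$. By (F2),
\[
|y-x|\lesssim\Delta^H\lambda\quad\text{and}\quad\partial_{\theta'}\Phi=\Delta\big(b(x)+O(\Delta^H\lambda)\big).
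\]
The $y$-gradient of (\ref{correction}) is $O(\Delta^{w-H}\lambda^C)$, and $w-H\geqslant H$. Hence
\[
\nabla_yR_n(\theta,x,y)=\nabla_yz(\theta,x;0,x)+O(\Delta^H\lambda^C).
\]
By (\ref{privileged}), the derivative of $R_n(\theta,x,\Phi(\theta',x,\omega))$ in $\theta'$ is $\Delta(\rho(x)+O(\Delta^{H/2}))$. Integrating from $\theta$ to $\theta_0$ gives (\ref{signal}).\qed

\subsection{Proof of Proposition \ref{lift}}

Increasing $L$, we may assume that $L\geqslant w+2$.

\medskip
\noindent{\bf Step 1 (lifting).} In the free Lie algebra on $e_0,\dots,e_m$, let $\mathfrak l$ be the span of the admissible brackets of weight at most $L$. Choose a basis $(e_J)$ of $\mathfrak l$ among these brackets, and declare it orthonormal. Identify $\R^m$ with $\operatorname{span}(e_1,\dots,e_m)$, and let $\pr$ be the projection onto it. Let $\ad e_i$ act on $\mathfrak l$, with brackets of weight greater than $L$ set to zero. Let $\mathcal V$ be the Lie morphism such that $\mathcal Ve_i=\Delta^{|i|}V_i$.

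Define $C_i(\theta,y)\in\operatorname{End}(\mathfrak l)$ as follows. If $|i|+|J|\leqslant L$, put $C_ie_J=[e_i,e_J]$. Otherwise, use Assumption \ref{reached} to write $[V_i,V_{[J]}]=\sum_{J'}c_{iJ}^{J'}V_{[J']}$, and put
\[
C_ie_J=\sum_{J'}\Delta^{|i|+|J|-|J'|}c_{iJ}^{J'}(\theta,y)\,e_{J'}.
\]
For $y\in U^\delta$ and $\ell\in\mathfrak l$, we then have $[\mathcal Ve_i,\mathcal V\ell](y)=\mathcal V(C_i(\theta,y)\ell)(y)$. The exponents above are positive and finite in number. So, for some $\kappa\in(0,1]$,
\begin{equation}\label{Ci}
C_i=\ad e_i+O(\Delta^\kappa)\quad\text{and}\quad\pr C_i=O(\Delta^{L-H})\quad\text{in }C_b^\infty.
\end{equation}
Let $Y$ solve (\ref{step}), with Jacobian $\mathbf J$, and let
\[
d\beta_s=\sum_{i=0}^m\beta_sC_i(\theta,Y_s)d\omega^i(s),\quad\beta_0={\rm Id}.
\]

Suppose that $x\in U^{\delta/2}$ and $\|\omega\|<\lambda$. For large $n$, the path $Y$ stays in $U^\delta$. By the chain rule, the linear map $\mathbf K_s:\ell\mapsto\mathbf J_s^{-1}(\mathcal V\ell)(Y_s)$ solves the same linear equation as $\beta$. Thus $\mathbf K_s=\mathbf K_0\beta_s$. Write $b=\sum_{|J|\leqslant w}\varphi^JV_{[J]}$. The variational equations give
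\begin{equation}\label{variation}
\partial_g\Phi=\mathbf J_1\mathbf K_0\int_0^1\beta_s\dot g(s)ds\quad\text{and}\quad\partial_\theta\Phi=\mathbf J_1\mathbf K_0v,
\end{equation}
where
\[
v=\sum_{|J|\leqslant w}\Delta^{1-|J|}\int_0^1\varphi^J(\theta,Y_s)\beta_se_J\,ds.
\]
Note that $\beta$ and $v$ are defined for every $x\in\R^D$.

Let $\beta^0$ solve the equation of $\beta$ with $\ad e_i$ in place of $C_i$. It is unipotent, and it is a finite linear combination of iterated integrals. Hence $\beta^0$ and $\partial_g\beta^0$ are $O(\|\omega\|^C)$ for fixed smooth $g$. We claim that, for $\|\omega\|<\lambda$,
\begin{equation}\label{beta}
|\beta_s-\beta_s^0|+|\partial_g(\beta_s-\beta_s^0)|\lesssim\Delta^\kappa\lambda^C,\qquad|\pr\beta_s-\pr|\lesssim\Delta^{L-H}\lambda^C.
\end{equation}
To see this, divide all components of the driver by $\lambda$ and multiply the coefficients by $\lambda$. Then conjugate by the map that multiplies brackets of length $k$ by $\lambda^k$. The driver now has bounded norm, and $\lambda\ad e_i$ becomes $\ad e_i$ again. The error terms in (\ref{Ci}) gain at most a factor $\lambda^C$. The first bound follows from (F2). For the second, $\pr\beta-\pr$ starts from zero and solves the same linear equation with the forcing term $\sum_i\pr C_i\,d\omega^i$.

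\medskip
\noindent{\bf Step 2 (a nondegenerate smooth path).} For a path $\gamma$ on an interval $[0,t]$ with $\dot\gamma\in C_c^\infty((0,t))$, let
\[
E(\gamma)=\operatorname{span}\{\beta_s^0(\gamma)e_i:s\leqslant t,\ 1\leqslant i\leqslant m\}.
\]
Choose $(t,\gamma)$ maximizing $\dim E(\gamma)$. By concatenation, $E'=\beta_t^0(\gamma)^{-1}E(\gamma)$ contains $E(\gamma')$ for every such path $\gamma'$. Approximating piecewise constant velocities, we see that $E'$ contains
\[
e^{s_1\ad y_1}\cdots e^{s_k\ad y_k}e_i\quad\text{for all }s_j\geqslant0,\ y_j\in e_0+\R^m.
\]
It therefore contains the coefficient of $s_1\cdots s_k$, which is $\ad y_1\cdots\ad y_k\,e_i$. By multilinearity, $E'=\mathfrak l$, and so $E(\gamma)=\mathfrak l$. A linear change of time amounts to an automorphism multiplying $e_0$ by a positive constant. Such a path thus exists on every interval.

\medskip
\noindent{\bf Step 3 (negative moments).} Cut $[0,1]$ into $Q$ intervals $[s_{j-1},s_j]$. On the $j$-th one, take a path $\gamma_j$ from Step 2, extended by constants and started from zero. Since $E(\gamma_j)=\mathfrak l$, there are $\dim\mathfrak l$ smooth paths $g_{j,a}$, with derivatives supported in $(s_{j-1},s_j)$, such that
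\[
G_j(\omega)=\det\Big(\int_{s_{j-1}}^{s_j}(\beta^0_{s_{j-1}})^{-1}\beta^0_s\,\dot g_{j,a}(s)ds\Big)_a
\]
is nonzero at $\omega=\gamma_j$. The functional $G_j$ depends only on the increments of $\omega$ over the $j$-th interval.

Let $(g_a)$ be the family of all the $g_{j,a}$; it is linearly independent. Let $M^0$ be the matrix with columns $\int_0^1\beta_s^0\dot g_a(s)ds$, and put $G=\det(M^0(M^0)^\top)$. Since $\det\beta^0=1$, each $G_j$ is a maximal minor of $M^0$. The Cauchy--Binet formula gives $G\geqslant\sum_jG_j^2$.

Let $n_J$ be the number of nonzero letters of $J$. Row $J$ of the matrix defining $G_j$ involves only iterated integrals with exactly $n_J-1$ nonzero letters. Consequently, for every $\omega$, the map $\zeta\mapsto G_j(\omega+\zeta\gamma_j)$ is a polynomial of degree $\varrho=\sum_J(n_J-1)\geqslant1$. Its leading coefficient is $G_j(\gamma_j)\neq0$, whatever $\omega$ is. Factoring it shows that the set where its modulus is at most $\eta$ has Lebesgue measure $O(\eta^{1/\varrho})$, uniformly in $\omega$.

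By Gaussian projection, $\omega_0=\omega^\perp+\sum_j\zeta_j\gamma_j$, where $(\zeta_j)$ has a bounded density and is independent of $\omega^\perp$. Given $\omega^\perp$, the variable $G_j(\omega_0)$ depends only on $\zeta_j$. Therefore
\[
\Prob(G(\omega_0)\leqslant\eta^2)\lesssim\eta^{Q/\varrho}.
\]
Taking $Q>2q\varrho$ gives $\E[G(\omega_0)^{-q}]<\infty$. Neither $\varrho$ nor $\kappa$ depends on $Q$.

\medskip
\noindent{\bf Step 4 (conclusion).} Let $M$ be the matrix with columns $\int_0^1\beta_s\dot g_a(s)ds$. The smallest singular value of $M^0$ is at least $cG^{1/2}\|\omega\|^{-C}$. On $\{\|\omega\|<\lambda,\ G>\Delta^\kappa\}$, this exceeds $c\Delta^{\kappa/2}\lambda^{-C}$, whereas $|M-M^0|\lesssim\Delta^\kappa\lambda^C$. For large $n$, the smallest singular value $\mathsf s$ of $M$ is thus at least half that of $M^0$.

Define $u=M^+v$, where $M^+=M^\top(MM^\top)^{-1}$. Then $Mu=v$, and (\ref{exact}) follows from (\ref{variation}). The bounds
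\[
|M^+|\lesssim\mathsf s^{-1},\qquad|\partial_{g_a}M^+|\lesssim\mathsf s^{-2}|\partial_{g_a}M|,\qquad|v|+|\partial_{g_a}v|\lesssim\Delta^{1-w}\|\omega\|^C
\]
give (\ref{size}). In particular, $|u|\lesssim\Delta^{-w}\lambda^C$. Finally, apply $\pr$ to $Mu=v$ and use the second bound in (\ref{beta}):
\[
\Big|\sum_au_ag_a(1)\Big|\lesssim\Delta^{1-H}+\Delta^{L-H-w}\lambda^C.
\]
Since $L\geqslant w+2$, this proves (\ref{increment}).\qed

\subsection{Proof of Theorem \ref{upper}}

\noindent{\bf Step 1 (the noise of one copy).} The event $\mathcal G=\{\max_{k<n}\|\omega_k\|\leqslant\lambda\}$ does not depend on the parameter, and $\Prob(\mathcal G^c)$ is negligible. With $X$ and $W$ generated under $\theta_0$, put
\[
\mathcal E(\theta,\theta_0)=\mathbf 1_{\mathcal G}\sum_{k<n}W_kR_n\big(\theta,X_{t_k},\Phi(\theta,X_{t_k},\omega_k)\big).
\]
We claim that, for every $q$,
\begin{equation}\label{E}
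\Big\|\sup_\theta\big(|\mathcal E|+|\partial_\theta\mathcal E|\big)\Big\|_q\lesssim n^{1/2-w},\qquad
\|\partial_{\theta_0}\mathcal E\|_q\lesssim n^{2\varepsilon+1/2-w}.
\end{equation}
The sequence $(W_k)$ is nonincreasing with values in $[0,1]$, so its total variation is at most $1$. By the chain rule, the supremum and the total variation of $(\partial_{\theta_0}W_k)_k$ are $O(n^{2\varepsilon}\sup_t|\partial_{\theta_0}X_t|)$.

Insert (\ref{noise}) into $\mathcal E$. For each balanced term, sum by parts and apply Proposition \ref{sums} to the controlled pair $(f_j(\theta,X),(\sigma_if_j(\theta,X))_i)$ and to its derivatives in $\theta$ and $\theta_0$. The supremum over $\theta$ costs one more $\theta$-derivative of $f_j$, by the Sobolev embedding on $\Theta$. The remainder in (\ref{noise}) contributes $O(n^{-w})$ to the first bound, and $O(n^{2\varepsilon-w})$ to the second by (F3). This proves (\ref{E}).

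Next, $\mathfrak m_n(\theta)=\E\mathcal E(\theta,\theta)+\E_\theta[\mathbf 1_{\mathcal G^c}S(\theta)]$. The last term and its Lipschitz constant are negligible, by (F3) and the polynomial bounds on $R_n$. Since $w-1/2\geqslant4\varepsilon$, we obtain
\begin{equation}\label{centering}
|\mathfrak m_n|\lesssim n^{1/2-w},\qquad\operatorname{Lip}(\mathfrak m_n)\lesssim n^{-2\varepsilon},\qquad\|S(\theta_0)\|_4\lesssim n^{1/2-w}.
\end{equation}

\medskip
\noindent{\bf Step 2 (the window and the denominator).} Suppose that $\tau<n$ and $W_\tau\neq0$. Then at most $2n^{-\varepsilon}/\Delta$ of the points $X_{t_l}$, $l\leqslant\tau$, lie outside $\mathbb B(x_0,2r_0)$. Since $X_{t_\tau}\notin\mathbb B(x_0,3r_0)$, the path has moved by $r_0$ within a time $2n^{-\varepsilon}$. This has negligible probability, because the $\alpha$-H\"older seminorm $\|X\|_\alpha$ has all moments. Outside this event, the sums over $k<\tau$ and over $k<n$ coincide.

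Let $\Lambda=\Delta\sum_{k<n}W_k\rho(X_{t_k})$. Until $X$ leaves $\mathbb B(x_0,r_0)$, every summand equals $1$. Hence
\[
\Lambda\geqslant T\wedge(r_0/\|X\|_\alpha)^{1/\alpha}.
\]
By Jensen's inequality, the average $\overline\Lambda$ over the $N$ copies satisfies $\|1/\overline\Lambda\|_q\lesssim1$ for all $q$.

\medskip
\noindent{\bf Step 3 (conclusion).} Put $\mathcal S(\theta)=N^{-1}\sum_jS^j(\theta)-\mathfrak m_n(\theta)$. Since $N\leqslant n^K$, outside an event of negligible probability, $\mathcal G$ holds for all the copies and $\overline\theta$ minimizes $|\mathcal S|$. In that case (\ref{signal}) gives, for all $\theta$,
\[
|\mathcal S(\theta)-\mathcal S(\theta_0)|\geqslant|\theta-\theta_0|(\overline\Lambda-\eta_n),
\]
where
\[
\eta_n=C\Delta^{H/2}+\operatorname{Lip}(\mathfrak m_n)+\frac1N\sum_j\sup_\theta|\partial_\theta\mathcal E^j(\theta,\theta_0)|.
\]
By (\ref{E}) and (\ref{centering}), there exists $c>0$ such that $\|\eta_n\|_q\lesssim n^{-c}$ for all $q$. So $\Prob(\eta_n>\overline\Lambda/2)$ is negligible. Since $|\mathcal S(\overline\theta)|\leqslant|\mathcal S(\theta_0)|$, we get
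\[
|\overline\theta-\theta_0|\leqslant4|\mathcal S(\theta_0)|/\overline\Lambda
\]
outside an event of negligible probability. The variable $\mathcal S(\theta_0)$ is an average of $N$ independent centered variables. By (\ref{centering}), $\|\mathcal S(\theta_0)\|_4\lesssim N^{-1/2}n^{1/2-w}$. The Cauchy--Schwarz inequality and the boundedness of $\Theta$ complete the proof.\qed

\subsection{Proof of Theorem \ref{lower}}

Apply Proposition \ref{lift} with $q\geqslant8$ so large that $\kappa q/2>K+w+1$. Steps 1 and 2 concern a single copy.

\medskip
\noindent{\bf Step 1 (Gaussian coordinates).} Extend $g_a$ by constants, and let $g_{k,a}(t)=\Delta^Hg_a((t-t_k)/\Delta)$ for $k<n$. Let $\boldsymbol\Gamma$ be the Gram matrix of these paths in the Cameron--Martin space. For every vector $v=(v_{k,a})$,
\begin{equation}\label{Gram}
v^\top\boldsymbol\Gamma v\lesssim\sum_k|v_k|^2+n^{1-2H}\sum_k|\overline v_k|^2,\quad\text{where }\overline v_k=\sum_av_{k,a}g_a(1).
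\end{equation}
To prove this, rescale to $\Delta=1$ and apply (\ref{CM}) to $h=\sum v_{k,a}g_{k,a}$. If $H\geqslant1/2$, then $|y|^{2H-1}\leqslant1+y^2$, so
\[
\|h\|_{\rm CM}^2\lesssim\|\dot h\|_{L^2}^2+\|\ddot h\|_{L^2}^2\lesssim\sum_k|v_k|^2.
\]
If $H<1/2$, fix a smooth scalar function $g_*$ going from $0$ to $1$ inside $(0,1)$. Write $h=h_1+h_2$, with $h_2=\sum_k\overline v_kg_*(\cdot-k)$. The path $h_1$ is a sum of bumps with disjoint supports. Since $|y|^{2H+1}\leqslant1+y^2$,
\[
\|h_1\|_{\rm CM}^2\lesssim\|h_1\|_{L^2}^2+\|\dot h_1\|_{L^2}^2\lesssim\sum_k|v_k|^2.
\]
For $h_2$, split the integral in (\ref{CM}) at $|y|=1/n$:
\[
\|h_2\|_{\rm CM}^2\lesssim n^{-2H}\|\dot h_2\|_{L^1}^2+n^{1-2H}\|\dot h_2\|_{L^2}^2\lesssim n^{1-2H}\sum_k|\overline v_k|^2.
\]
This proves (\ref{Gram}).

By Gaussian projection,
\[
B=B^\perp+\sum_{k,a}\xi_{k,a}g_{k,a},\qquad\omega_k=\omega_k^\perp+\sum_a\xi_{k,a}g_a,
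\]
where $\xi\sim\mathcal N(0,\boldsymbol\Gamma^{-1})$ is independent of $B^\perp$. Choose finite linear combinations of point evaluations $\ell_a$ with $\ell_a(g_{a'})=\mathbf 1_{a=a'}$. Then $\ell_a(\omega_k)=\ell_a(\omega_k^\perp)+\xi_{k,a}$ is a sum of independent variables, so ${\rm var}(\xi_{k,a})\lesssim1$. By (F1), $|\xi_k|$ and $\|\omega_k^\perp\|$ have Gaussian tails, uniformly in $k$ and $n$. Given $B^\perp$, the variable $X_{t_k}$ is a smooth function of $(\theta,\xi_0,\dots,\xi_{k-1})$.

\medskip
\noindent{\bf Step 2 (the weight).} Define the cutoffs
\[
\eta_k=\frac{|\xi_k|^2}{(\log n)^2}+\frac{12\Delta^\kappa}{G(\omega_k)},\quad
\chi_k=\mathbf 1_{\|\omega_k^\perp\|\leqslant\log n}\,\chi(\eta_k),\quad
\widetilde\chi_k=\mathbf 1_{\|\omega_k^\perp\|\leqslant\log n}\,\chi(\eta_k/3).
\]
Given $B^\perp$, these are smooth compactly supported functions of $\xi_k$, and they do not depend on $\theta$. Their gradients are $O(\Xi(\omega_k))$, and $\widetilde\chi_k=1$ near the support of $\chi_k$. For large $n$, Proposition \ref{lift} applies near the support of $\widetilde\chi_k$. Moreover,
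\begin{equation}\label{bad}
\Prob(\chi_k\neq1)\lesssim\Delta^{\kappa q}\quad\text{and}\quad\E[\Xi(\omega_k)^4]\lesssim1.
\end{equation}
Consider the vector field $\mathbf u=(\mathbf u_k)_{k<n}$ in the variable $\xi$, and its Gaussian divergence:
\[
\mathbf u_k=u(\theta,X_{t_k},\omega_k)\prod_{l\leqslant k}\widetilde\chi_l,\qquad
\boldsymbol\delta(\mathbf u)=\mathbf u^\top\boldsymbol\Gamma\xi-\operatorname{div}_\xi\mathbf u.
\]
Given $B^\perp$, the block $\mathbf u_k$ is a smooth compactly supported function of $(\xi_0,\dots,\xi_k)$. Finite-dimensional integration by parts shows that $\boldsymbol\delta(\mathbf u)$ is conditionally centered, and that
\[
\E[\boldsymbol\delta(\mathbf u)^2\mid B^\perp]=\E\big[\mathbf u^\top\boldsymbol\Gamma\mathbf u+\operatorname{tr}\big((\nabla_\xi\mathbf u)^2\big)\mid B^\perp\big].
\]
The matrix $\nabla_\xi\mathbf u$ is block triangular. The trace therefore equals $\sum_k\operatorname{tr}((\nabla_{\xi_k}\mathbf u_k)^2)$, and no derivative with respect to the past appears. By (\ref{size}), (\ref{increment}), (\ref{Gram}) and (\ref{bad}),
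\begin{equation}\label{information}
\E[\boldsymbol\delta(\mathbf u)^2]\lesssim n\Delta^{2-2w}+n^{1-2H}\cdot n\Delta^{2-2H}\lesssim n^{2w-1}.
\end{equation}

\medskip
\noindent{\bf Step 3 (total variation).} Let $\phi$ be smooth, equal to $1$ on $U$ and supported in $U^{\delta/2}$. Put
\[
\mathbf Z_k=(1,X_{t_k})\prod_{l<k}\phi(X_{t_l}),\quad0\leqslant k\leqslant n.
\]
Since $\mathbf Z_k=(1,X_{t_k})$ for $k\leqslant\tau$, the data of one copy are a function of $\mathbf Z$.

Let $\mathcal D=\partial_\theta-\mathbf u\cdot\nabla_\xi$. On the support of $\prod_k\chi_k$, the identity (\ref{exact}) gives
\[
\mathcal DX_{t_{k+1}}=\nabla_x\Phi\;\mathcal DX_{t_k}\quad\text{whenever }X_{t_k}\in\operatorname{supp}\phi.
\]
Hence $\mathcal DX_{t_k}=0$ up to and including the first index at which $X_{t_k}\notin\operatorname{supp}\phi$. For later indices, $\mathbf Z_k$ vanishes locally in $(\theta,\xi)$. Thus $\mathcal D\mathbf Z=0$ on this support.

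From now on, $\xi$, $\mathbf u$ and $\mathbf Z$ collect the $N$ copies, and $\Psi=\prod_{j,k}\chi_k^j$. The divergence is a sum of $N$ independent centered variables, so $\|\boldsymbol\delta(\mathbf u)\|_2\lesssim\sqrt N\,n^{w-1/2}$ by (\ref{information}). For a smooth compactly supported $f$ with $|f|\leqslant1$,
\begin{align*}
\partial_\theta\E[f(\mathbf Z)\Psi\mid B^\perp]
&=\E[\Psi\,\mathbf u\cdot\nabla_\xi(f(\mathbf Z))\mid B^\perp]\\
&=\E\big[f(\mathbf Z)\big(\Psi\boldsymbol\delta(\mathbf u)-\mathbf u\cdot\nabla_\xi\Psi\big)\mid B^\perp\big].
\end{align*}
The gradient of $\chi_k$ vanishes where $\chi_k=1$. By (\ref{size}), (\ref{bad}) and the Cauchy--Schwarz inequality,
\[
\Prob(\Psi\neq1)+\E|\mathbf u\cdot\nabla_\xi\Psi|\lesssim Nn(1+\Delta^{1-w})\Delta^{\kappa q/2}\longrightarrow0,
\]
uniformly over $N\leqslant n^K$. Integrate in $\theta$, take expectations, and take the supremum over $f$. The laws $P_\theta$ of the data satisfy
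\[
\|P_\theta-P_{\theta'}\|_{\rm TV}\leqslant C\sqrt N\,n^{w-1/2}|\theta-\theta'|+o(1).
\]
Choose $\theta,\theta'\in\Theta$ at distance $cN^{-1/2}n^{1/2-w}$, with $c$ so small that the total variation distance is at most $1/2$ for large $n$. Under one of these two parameters, any estimator errs by at least $|\theta-\theta'|/2$ with probability at least $1/4$.\qed

\subsection{Proof of Theorem \ref{anyd}}

The two maximal dimensions are nondecreasing in $r$ and bounded by $dp$. They are therefore constant for $r\geqslant L$, for some $L$. A configuration is regular as soon as the dimensions are maximal for the finitely many weights $r\leqslant L$. Each of these conditions is the nonvanishing of a nonzero analytic function, namely a sum of squared minors. So $\Omega_p$ is open and has full measure. On $\Omega_p$, all the $F_r$ have constant dimension, $F_L=\bigcup_rF_r$, and $b^{(p)}\in F_r$ if and only if $r\geqslant w_p$.

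We need one elementary fact. If $\mathfrak L$ is a finite-dimensional space of vector fields, then
\begin{equation}\label{evaluation}
\max_x\dim\{V^{(p)}(x):V\in\mathfrak L\}\geqslant p\wedge\dim\mathfrak L,
\end{equation}
with equality when $d=1$. Indeed, as long as the evaluation map has a kernel, one can add a point at which some element of the kernel does not vanish.

Since $p\geqslant m$, (\ref{evaluation}) shows that the $\sigma_i^{(p)}$ are independent on $\Omega_p$. Assumptions \ref{notbefore} and \ref{reached} thus hold with $w=w_p$, which proves (1).

The first assertion in (2) is immediate. Suppose now that $b\notin\mathfrak L_r$ for all $r$. By (\ref{evaluation}) applied to $\mathfrak L_r\oplus\R b$, we have $w_p>r$ whenever $p>\dim\mathfrak L_r$. It remains to bound this dimension.

Each component of a bracket of length $k$ is a polynomial of degree $k$ in the derivatives of the $\nu=(m+1)d$ components of the fields, of total differential order $k-1$. For every $t\in(0,1]$, the number of such monomials is at most
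\[
(k+1)^\nu e^{tk}\prod_{\mathbf a\in\mathbb N^d\setminus\{0\}}(1-e^{-t|\mathbf a|})^{-\nu}\leqslant(k+1)^\nu\exp(tk+Ct^{-d}).
\]
Take $t=k^{-1/(d+1)}$ and sum over $k\leqslant r/H$. This gives $\log\dim\mathfrak L_r\leqslant Cr^{d/(d+1)}$ for $r\geqslant1$, and (2) follows.\qed

\subsection{Proof of Theorem \ref{scalar}}

We use the following formula, conjectured in \cite{KK} and proved in \cite{Mol}; see also \cite{Mol2}. Consider the Lie algebra generated by two generic vector fields on the line, that is, the free Lie algebra on two generators modulo the identities of vector fields on the line. For $k,l\geqslant1$, its component of bidegree $(k,l)$ has dimension
\[
\mathsf P_k(k+l-1)+\mathsf P_l(k+l-1)-\mathsf P(k+l-1).
\]
Here $\mathsf P(s)$ counts the partitions of $s$, and $\mathsf P_k(s)$ those with at most $k$ parts. No partition of $k+l-1$ has both more than $k$ parts and a part greater than $l$. By conjugation and inclusion-exclusion, the dimension is therefore $\mathfrak p(k,l)$.

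In a coordinate $y$ such that $\sigma\partial_x=\partial_y$, our fields are $\partial_y$ and $f\partial_y$, with $f=b/\sigma$. A Lie polynomial of degree $k$ in $b$ and $l$ in $\sigma$ is a polynomial of degree $k$ in $f,f',f'',\dots$, of total differential order $k+l-1$. Since these functions are algebraically independent, different bidegrees are linearly independent. For the same reason, a Lie polynomial vanishes on our pair only if it vanishes for every $f$. It then vanishes on every pair of fields, because a field can be straightened wherever it is nonzero, and such jets are dense. Consequently $b\notin\mathfrak L_r$ for all $r$, and
\[
\dim\mathfrak L_r=1+\sum_{k,l\geqslant1,\ k+lH\leqslant r}\mathfrak p(k,l),\quad r\geqslant H.
\]
By the equality case of (\ref{evaluation}), the two maximal dimensions are $p\wedge\dim\mathfrak L_r$ and $p\wedge(1+\dim\mathfrak L_r)$. They coincide exactly when $\dim\mathfrak L_r\geqslant p$. This gives the formula for $w_p$. For $p\geqslant2$ we have $H<w_p<\infty$, so Theorem \ref{anyd} applies.

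For the asymptotics, recall the Hardy--Ramanujan estimate $\log\mathsf P(s)\sim\pi\sqrt{2s/3}$. On the one hand, $k+lH\leqslant r$ implies $k+l\leqslant r/H$, so
\[
\dim\mathfrak L_r\leqslant1+H^{-1}r^2\,\mathsf P(\lfloor r/H\rfloor).
\]
On the other hand, take $k=\lfloor r^{3/4}\rfloor$ and $l=\lfloor(r-k)/H\rfloor$. By \cite{EL}, all but a vanishing proportion of the partitions of $s$ have $O(\sqrt s\log s)$ parts. By conjugation, the same holds for the size of the largest part. Hence $\mathfrak p(k,l)\sim\mathsf P(k+l-1)$, with $k+l-1\sim r/H$. Together these bounds give
\[
\log\dim\mathfrak L_r\sim\pi\sqrt{\frac{2r}{3H}}.
\]
Since $\dim\mathfrak L_{w_p-1}<p\leqslant\dim\mathfrak L_{w_p}$, we obtain $w_p\sim\frac{3H}{2\pi^2}(\log p)^2$.\qed

\subsection{Proof of Proposition \ref{design}}

Consider two conditions on the lifted fields at the initial configuration:
\begin{enumerate}
\item[(a)] the brackets of the $\sigma_i$ of length at most three span $\R^{d(d+1)}$;
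\item[(b)] the vectors $\sigma_i$, $[\sigma_i,\sigma_j]$ ($i<j$), $[b,\sigma_i]$ and $b$ are linearly independent.
\end{enumerate}
The brackets listed in (b) span all admissible brackets of weight less than $3H$. So (b) gives Assumption \ref{notbefore} with $w=3H$. Condition (a) gives Assumption \ref{reached} with $L=w=3H$ on a small ball. Each condition is the nonvanishing of a polynomial in the jets, so it suffices to show that each can be realized.

Jets at distinct points can be chosen independently. Near one of the points, taken as the origin, let $\sigma_i=\partial_i+L_i+Q_i$, with $L_i$ linear and $Q_i$ quadratic. The values $[\sigma_i,\sigma_j](0)=\partial_iL_j-\partial_jL_i$, $i<j$, are arbitrary. So are $b(0)$ and $[b,\sigma_i](0)$.

Up to terms depending only on the $L_i$, the value $[\sigma_i,[\sigma_j,\sigma_k]](0)$ is $\partial_i\partial_jQ_k-\partial_i\partial_kQ_j$. Any tensor $t_{ijk}$ which is antisymmetric in $(j,k)$ and satisfies the Jacobi identity has this form: take $\partial_i\partial_jQ_k=(t_{ijk}+t_{jik})/3$. Hence the values of a basis of the free brackets of lengths two and three can be prescribed freely at every point. Both conditions can then be realized because, for $d\geqslant3$,
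\[
2d+1+\frac{d(d-1)}2\leqslant d(d+1)\leqslant d+\frac{d(d-1)}2+\frac{d^3-d}3.
\]
This completes the proof.\qed

\appendix
\section{Summary of key notations}

\noindent{\bf Brackets.} $|I|$ is the weight of a word, and $F_r$ is the span at a point of the admissible brackets of weight at most $r$. The direction $b$ is first reached at the weight $w$. For flows, $\mathfrak L_r$ is the corresponding space of vector fields, $\Omega_p$ is the regular set, and $w_p$ is the exponent.

\smallskip
\noindent{\bf One step.} $\Delta=T/n$ and $\lambda=(\log n)^2$. The rescaled noise on $[t_k,t_{k+1}]$ is $\omega_k$, and $\Phi$ is the one-step solution map.

\smallskip
\noindent{\bf Upper bound.} $P^\circ$ and $c(P)$ define the balanced terms $\mathsf B[f,P]$. The estimator is built from the residual $R_n$, the weights $W_k$ and the centering $\mathfrak m_n$.

\smallskip
\noindent{\bf Lower bound.} The paths $g_a$ perturb the noise with coefficients $u_a$, and $G$ is the Gram determinant of the nilpotent model.

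\end{document}
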